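# Majority votes of self-testing classifiers are not self-testing

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Guaranteed Error Machine (GEM) tests itself: the fraction of support points among its $N$ training points estimates its probability of error to within $O(1/\sqrt N)$. It has been asked whether a majority vote among $M$ such classifiers can be assessed in the same way, so as to detect without validation data that voting has helped. We show that this fails in general, already for small pools. For every estimator based on the trained pool, the constant in front of $1/\sqrt N$ is exponential in $M$, and this order is attained. With weights, polylogarithmically many voters can make an almost perfect vote indistinguishable from one that doubles the average error, even if the pool may be retrained polynomially many times. Finally, $3\log_2N$ copies of GEM that differ only in their starting points can force every estimator based on the pattern of support points down to a polylogarithmic rate.

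**Keywords:** Classification, Majority voting, Sample compression, Scenario approach, Error estimation, Lower bounds.

## 1. INTRODUCTION

A binary classifier $\widehat y$ assigns a label in $\{-1,+1\}$ to a feature vector $x$. Its probability of error $\mathrm{PE}(\widehat y)$ is normally estimated on observations withheld from training. With the Guaranteed Error Machine (Campi [2010], Carè et al. [2018]) this is unnecessary. A GEM classifier is determined by some of its training points, the *support points*, and their number reveals $\mathrm{PE}(\widehat y)$. For this reason GEM is called *self-testing*.

GEM depends on an arbitrary starting point, so it is natural to train it several times and let the resulting classifiers vote. Carè et al. [2020] asked what becomes of the guarantees. Their bounds divide the average individual guarantee by an agreement index, so they never certify an improvement on that average and may lose a factor of two. Since a vote really can be twice as bad as its average member, they called for procedures that detect whether voting is favourable in the case at hand. They suggested using the support points, and also raised the question of the error conditional on the level of agreement.

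There is good reason to expect success. The support points of a voter are exactly its leave-one-out errors. The support sets of a pool therefore record, for each training point, which voters would have misclassified it, and they look like the outcome of a test on $N$ points. We show that this resemblance breaks down when the number of voters reaches the order of $\log N$.

### 1.1 Contribution and structure of the paper

Section 2 sets up the framework and records that counting support points achieves accuracy $6\cdot3^M/\sqrt N$. Section 3 contains the main results.

- The exponential dependence on $M$ is necessary for every estimator based on the trained pool, even with equal weights, noiseless labels and a known distribution of the features (Theorem 1).
- For an unweighted vote of $N^{o(1)}$ classifiers with average error about $\epsilon$, one cannot tell whether the vote has error about $0$ or about $2\epsilon$ (Theorem 2).
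- With fixed unequal weights, $O(\log^3(2Q)\log^2N)$ voters produce the same ambiguity against all procedures that train the pool $Q$ times on data of their choice (Theorem 3). This covers cross-validation and the bootstrap.

These theorems use self-testing classifiers designed for the purpose. Section 4 shows that the obstruction also occurs for GEM itself (Theorem 4). Section 5 states the limits of the results.

### 1.2 Existing literature and related research

The theory for a single self-testing classifier is developed in Campi and Garatti [2018, 2023]. Garatti and Campi [2026] establish the rate $1/\sqrt N$ under weaker assumptions than ours, and Paccagnan and Tirlea [2026] study tightness. For two classifiers, Cobbenhagen et al. [2019] estimate the error under consensus from the support points. Proposition 1 is a routine extension of these ideas, included for comparison with the lower bounds. Cobbenhagen et al. [2021] bound the error conditional on the majority size, and Garatti et al. [2026] bound the probability that at least one of several criteria is violated.

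The error of a general learning algorithm cannot always be estimated from its training set, see Gastpar et al. [2024a,b] and, for a broader framework, Feldman et al. [2026]. Luo and Barber [2024] prove impossibility results for black-box tests. Nissim et al. [2018] show that a different property, post hoc generalization, is not closed under composition. The difficulty here is that every voter, and every small group of voters, is accurately assessed by its support points, and the voters interact only through a vote. We are not aware of earlier lower bounds in this setting.

Several tools are borrowed. Bian and Barber [2023] use a modular sum over the training set to defeat leave-one-out methods. Masking shares of a sum is standard in secure computation (Feige et al. [1994]). Assigning each monomial to a player who sees its variables goes back to Håstad and Goldmann [1991], and the set systems we use for this go back to Kautz and Singleton [1964]. The polynomial in Theorem 2 is from Aspnes et al. [1994], and Lemma 3 uses the halving principle (Littlestone [1988]).

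## 2. PRELIMINARY DEFINITIONS AND RESULTS

The training set $\mathbb T$ consists of $N$ independent points drawn from a probability $\mathbb P_\Delta$ on $\Delta=X\times\{-1,+1\}$. Data sets are multisets, and all maps are assumed measurable. A *pool* is a family of algorithms indexed by $C=\{1,\dots,M\}$. Run on the same $\mathbb T$, they return the *voters* $\widehat y_c$, which never abstain.

Given weights $\mathbb P_C$ summing to one, the majority classifier $\widehat y_*$ errs at a point when the voters that err there have weight at least $1/2$. Writing $\mathrm{PE}(\widetilde y_C)=\mathbb E_C[\mathrm{PE}(\widehat y_c)]$ for the average (Gibbs) error, we have
$$\mathrm{PE}(\widehat y_*)\le2\,\mathrm{PE}(\widetilde y_C).\tag{1}$$

The following condition expresses self-testing.

**Condition 1.** Each algorithm marks some of its training points as support points, with the following properties for any data sets $\mathbb T,\mathbb T'$. No point of $\mathbb T'$ is a support point for $\mathbb T\cup\mathbb T'$ if and only if the classifier trained on $\mathbb T$ is correct on all of $\mathbb T'$. In that case, $\mathbb T$ and $\mathbb T\cup\mathbb T'$ give the same classifier and the same support points. ⋆

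It is enough that this hold almost surely for independent data. An *instance* consists of a distribution, a pool satisfying Condition 1, and weights.

For a family $\mathcal F$ of subsets of $C$, let $\pi(\mathcal F)$ be the probability that the set of voters misclassifying a new point belongs to $\mathcal F$. Let $\widehat\pi(\mathcal F)$ be the fraction of training points for which the set of voters marking that point belongs to $\mathcal F$. Whatever the weights, $\mathrm{PE}(\widehat y_*)$ is of the form $\pi(\mathcal F)$.

**Proposition 1.** Under Condition 1, the fraction of support points of a voter estimates its error with mean absolute error at most $6/\sqrt N$, and
$$\mathbb E\max_{\mathcal F}|\widehat\pi(\mathcal F)-\pi(\mathcal F)|\le\frac{6\cdot3^M}{\sqrt N}.$$

**Proof.** Fix $J\subseteq C$. After training on the first $m$ points of an independent sequence, let $R_m$ be the probability that all voters in $J$ are correct, and let $U_m$ count the training points marked by none of them. Given the first $m$ points, the next $j$ are all unmarked in the sample of size $m+j$ with probability $R_m^j$. On this event $R_{m+j}=R_m$ and $U_{m+j}=U_m+j$. By exchangeability, for every $\psi\ge0$,
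$$\mathbb E\Big[\psi(U_{m+j},R_{m+j})\tbinom{U_{m+j}}{j}\big/\tbinom{m+j}{j}\Big]=\mathbb E\big[\psi(U_m+j,R_m)R_m^j\big].$$
Take first $m=N$ and $\psi(U,R)=\binom{N+j}{j}/\binom Uj$, and then $m=N-j$ and $\psi(U,R)=R^{-j}$, with $0\cdot\infty=0$. This gives
$$\mathbb E\Big[\Big(\frac{NR_N}{U_N+j}\Big)^j\Big]\le1,\qquad \mathbb E\Big[\Big(\frac{(U_N-j)^+}{NR_N}\Big)^j\Big]\le1.$$
By Markov's inequality and $1-e^{-t/j}\le t/j$, each of $\pm(R_N-U_N/N)$ exceeds $j/N+t/j$ with probability at most $e^{-t}$. Choosing $j=\lceil\sqrt N\rceil$ and integrating yields $\mathbb E|R_N-U_N/N|\le6/\sqrt N$. The case $|J|=1$ is the first claim.

By Möbius inversion, the indicator of $\{I\in\mathcal F\}$ equals $\sum_Ja_J\mathbb 1\{I\cap J=\emptyset\}$ with $|a_J|\le2^{|J|}$. The second claim follows from $\sum_J2^{|J|}=3^M$. □

Our lower bounds rest on two devices. The first is a simple way to satisfy Condition 1.

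**Definition 1.** (Two-stage voter). A two-stage voter splits $X$ into two fixed parts. It *reads* the first part, where its predictions do not depend on the data. It *writes* on the second, where its predictions depend only on the training points that it misclassifies in the first. Its support points are all the training points that it misclassifies. ⋆

**Lemma 1.** Two-stage voters satisfy Condition 1.

**Proof.** Suppose that either the classifier trained on $\mathbb T$ or the one trained on $\mathbb T\cup\mathbb T'$ is correct on all of $\mathbb T'$. Then $\mathbb T'$ contains no misclassified point of the first part. The two classifiers therefore coincide, and so do their misclassified training points. □

The second device creates a sign that affects the voters only where there are no training points. Consider finitely many *cells* $p$, with $\xi_p=1$ if $p$ is occupied by a training point and $\xi_p=0$ if it is empty. For each $p$, partition the *other* cells into $L$ possibly empty pieces $D_{p,1},\dots,D_{p,L}$. Let $b$ and the $\sigma_p$ be independent fair signs. Given these, draw independent vectors $\mu_p$ uniformly among the elements of $\{\pm1\}^L$ with product $b$. Define
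$$u_{p,\ell}=\mu_{p,\ell}\prod_{p'\in D_{p,\ell}}\sigma_{p'}^{\xi_{p'}},\qquad \tau=b\prod_p\sigma_p^{\xi_p}.\tag{2}$$

**Lemma 2.** For fixed $\xi$ and fixed pieces, $\tau$ is a fair sign. Given $\tau$, the vectors $u_p$ are independent. They are uniform on $\{\pm1\}^L$ at occupied cells, and uniform among the vectors with product $\tau$ at empty cells.

**Proof.** Given $(b,\sigma)$, the $u_p$ are independent and uniform among the vectors with product $\tau\sigma_p^{\xi_p}$. Since $b$ is fair, $\tau$ and the $\sigma_p$ are independent fair signs. Averaging over $\sigma$ gives the claim. □

For $L=2q+1$, let $\mathrm{Maj}(u)$ be the majority sign of $u\in\{\pm1\}^L$ and $m(u)$ the number of entries in the minority. Then $\mathrm{Maj}(u)\prod_\ell u_\ell=(-1)^{m(u)}$. For uniform $u$,
$$\big|\mathbb E(-1)^{m(u)}\big|=4^{-q}\Big|\sum_{m=0}^q(-1)^m\tbinom{2q+1}{m}\Big|=4^{-q}\tbinom{2q}{q}\ge\frac1{\sqrt{4q+1}}.\tag{3}$$

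## 3. LARGE POOLS OF SELF-TESTING CLASSIFIERS

### 3.1 An exponential price for voting

The first theorem is a converse to Proposition 1. Its estimator knows the trained classifiers and the distribution of the features, hence also the distribution of the level of agreement.

**Theorem 1.** Let $M=4q+1$ with $q\ge1$, let $n=\binom{2q}{q}$, and let $0<\epsilon\le1/2$. Let $\widehat\epsilon$ be any possibly randomized function of $\mathbb T$, the trained classifiers, their support points and the marginal distribution of $x$. There is an instance with equal weights, noiseless labels and $\mathrm{PE}(\widehat y_c)\le2\epsilon$ for all $c$, such that
$$\mathbb E\,|\widehat\epsilon-\mathrm{PE}(\widehat y_*)|\ge\frac{\epsilon}{\sqrt{8M\lceil4\epsilon N/n\rceil}}.\tag{4}$$

**Proof.** It suffices to prove (4) on average over a randomly drawn instance.

We first construct a block of $n$ cells, each a single feature value. The cells are the $q$-element subsets $p$ of $\{1,\dots,2q\}$, and their labels $f(p)$ are independent fair signs. A cell counts as occupied when it contains a training point labelled $f(p)$.

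The voters are the pairs $(i,s)$ with $1\le i\le2q$ and $s=\pm1$, together with one extra voter. Voter $(i,s)$ reads the cells containing $i$, where it votes $s$, and writes on the others. The extra voter writes on all cells. Thus the readers of any cell cancel in pairs, and the decision is made by its $L=2q+1$ writers.

Index the pieces for $p$ by its writers. Put $p'\ne p$ in the piece of the writer $(i,-f(p'))$, where $i=\min(p'\setminus p)$. This voter reads $p'$ and errs there, so it may use $\xi_{p'}$. Each writer can therefore compute its entry of $u_p$ in (2). Let the writers cast the votes $v_p=-f(p)u_p$. Lemma 1 applies, and the majority errs at $p$ exactly when $\mathrm{Maj}(u_p)=+1$.

Take $B=\lceil4\epsilon N/n\rceil$ independent blocks, served by the same voters, and give each cell probability $2\epsilon/(Bn)$. Put the remaining probability on one feature value, with a fixed label, at which all voters are correct. Each cell is empty with probability at least $1/2$.

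Condition on the training features. By Lemma 2, the law of $(\tau,u)$ in a block does not depend on $f$. Given $\tau$, the pair $(f(p),v_p)$ is uniform at an occupied cell. At an empty cell $v_p$ is uniform too, because $f(p)$ is fair and $L$ is odd. These variables are independent across cells, and they determine everything the estimator observes. Hence, given the observations, the signs $\tau_1,\dots,\tau_B$ of the blocks are independent and fair.

At an empty cell of block $j$,
$$\mathrm{Maj}(u_p)=\tau_j(-1)^{m(u_p)}=\tau_j(-1)^{m(v_p)}.\tag{5}$$
Consequently $\mathrm{PE}(\widehat y_*)=h+\sum_j\tau_jd_j$, where $h$ and
$$d_j=\frac{\epsilon}{Bn}\sum_{p\text{ empty in block }j}(-1)^{m(v_p)}$$
are functions of the observations. Symmetry, Khintchine's inequality with constant $1/\sqrt2$ (Szarek [1976]) and the Cauchy–Schwarz inequality give
$$\mathbb E|\widehat\epsilon-\mathrm{PE}(\widehat y_*)|\ge\mathbb E\Big|\sum_j\tau_jd_j\Big|\ge\frac1{\sqrt{2B}}\sum_j\mathbb E|d_j|.$$
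By (3), $|\mathbb Ed_j|\ge\epsilon/(2B\sqrt M)$, and (4) follows. □

Take $\epsilon=1/2$ and $N\ge n$. Since $n\ge2^{(M-1)/2}/\sqrt M$, the best worst-case accuracy lies between
$$\frac{2^{(M-1)/4}}{10\,M^{3/4}\sqrt N}\qquad\text{and}\qquad\frac{6\cdot3^M}{\sqrt N}.$$
A test set of size $N$ gives accuracy $1/(2\sqrt N)$ for every $M$.

**Remark 1.** The conclusion is stronger for the error conditional on agreement. Let $N\ll n$, so that there is one block and almost all its cells are empty. The minority at $p$ has size $q+m(v_p)$. By (5), on the empty cells the vote is wrong either exactly when this size is odd or exactly when it is even, and the observations carry no information on which. Together with Proposition 1, this shows that the joint distribution of error and agreement can be estimated up to $M=\Theta(\log N)$ voters and no further. ⋆

**Example 1.** (Numerical example). Let $M=249$, about the smaller pool size in the simulations of Carè et al. [2020], and let $\epsilon=0.1$. For every $N\le10^{36}$, the right-hand side of (4) exceeds $0.0022$. A test set of $40000$ points achieves $0.002$ on the same instances. ⋆

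### 3.2 Detecting whether voting is favourable

We now ask only for a crude verdict on the vote.

**Definition 2.** ($Q$-run procedure). A $Q$-run procedure receives $\mathbb T$ and the weights. It may train the pool on at most $Q$ finite data sets, the first being $\mathbb T$, inspect the support points, and evaluate the resulting classifiers at finitely many features. All its choices may be adaptive and randomized. ⋆

This is a variant of the black-box tests of Luo and Barber [2024], with a budget and with pointwise access to the classifiers.

**Definition 3.** (Ambiguity). Fix $N$, $0<\epsilon\le1/2$ and $0<\eta<1$. A randomly drawn instance is *ambiguous for $Q$ runs* if there is a fair sign $\tau$, possibly depending on the instance and on $\mathbb T$, such that:

(a) with probability at least $1-\eta$,
$$|\mathrm{PE}(\widetilde y_C)-\epsilon|\le\eta\epsilon\quad\text{and}\quad|\mathrm{PE}(\widehat y_*)-(1+\tau)\epsilon|\le\eta\epsilon;$$

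(b) no $Q$-run procedure outputs $\tau$ with probability above $1/2+\eta$. ⋆

Thus the vote either removes almost all errors or almost attains (1), and the user cannot tell which.

In the next two constructions the true label is always $-1$, so that to err is to vote $+1$. A feature contains an index $p$ and a *key* in $[0,1]$. Each index has a secret key, drawn uniformly and independently as part of the instance, and $\mathbb P_\Delta$ produces only secret keys. Cell $p$ is the set of features with index $p$ and its secret key. A data set occupies the cell if it has a point there labelled $-1$. Outside the cells, every voter always votes $-1$.

Almost surely, a procedure never produces a feature in a cell left empty by $\mathbb T$. To see this, modify the experiment by treating such features as lying outside all cells. The transcript is then independent of the keys of the empty cells, so its finitely many features miss those keys almost surely. Hence the two experiments coincide almost surely.

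**Theorem 2.** For fixed $\eta$ and all $N\ge3$ and $\epsilon$, there is a random instance with equal weights that is ambiguous for one run, has $\mathrm{PE}(\widehat y_c)\le2\epsilon$ for all $c$, and satisfies
$$\ln M=O\big(\sqrt{\ln N}\,\ln\ln N\big).$$

**Proof.** Let $L$ be the smallest odd integer with $2^L\ge4N/\eta$. Index the cells by $\{0,1\}^L$ and give each probability $2\epsilon\,2^{-L}$. Put the remaining probability on one extra feature value. Use (2) with
$$D_{p,\ell}=\{p':\ p'\text{ and }p\text{ first differ in digit }\ell\}.\tag{6}$$

Let $r$ be the smallest odd integer with $r^2\ge2L\ln(16/\eta^2)$, and put
$$P(u)=\pm\prod_{j\text{ even},\,|j|<r}\Big(\sum_\ell u_\ell-j\Big).$$
As $\sum_\ell u_\ell$ runs through the odd integers in $[-r,r]$, both $P(u)$ and $\prod_\ell u_\ell$ alternate in sign. Choose the sign in front so that they agree. Expand $P$ as a sum of $W\le(L+r)^r$ signed monomials $\pm\prod_{\ell\in\Lambda}u_\ell$, where $|\Lambda|\le r$ and repetitions are allowed.

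For each monomial and each $s\in\{0,1\}^\Lambda$, create a voter that writes on the cells whose digits in $\Lambda$ equal $s$. It reads all other cells and errs on them. If it writes on $p$, it reads $D_{p,\ell}$ for every $\ell\in\Lambda$, so we may let it vote the value of the signed monomial at $u_p$.

For each monomial, add $2^{|\Lambda|}-1$ voters that never err, to cancel the readers. Finally add $\lceil W/\eta\rceil$ pairs of fixed voters, one erring on all cells and the other on none. The votes at $p$ now sum to $P(u_p)$. We have $M\le2^{r+1}W+2\lceil W/\eta\rceil$, which gives the stated size. Since $|P|\le W\le\eta M$, the Gibbs error is within $\eta\epsilon$ of $\epsilon$.

By Lemma 2, at an empty cell with $|\sum_\ell u_{p,\ell}|\le r$ the majority errs exactly when $\tau=+1$. By Hoeffding's inequality, an empty cell violates this restriction with probability at most $4e^{-r^2/(2L)}\le\eta^2/4$. With probability at least $1-\eta$, such cells form at most a fraction $\eta/4$ of all cells. The occupied cells form at most another $\eta/4$. This proves (a).

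A one-run procedure observes only functions of $\mathbb T$ and of the $u_p$ at occupied cells. These are independent of $\tau$ by Lemma 2, which proves (b). □

Retraining can uncover the signs $\sigma_p$, so a different construction is needed for $Q>1$. We use the fact that a new feature has $N$ training points outside its cell, whereas a training feature has at most $N-1$. The voters will compute a polynomial that equals $\tau$ whenever $N$ other cells are occupied. The next lemma prevents extrapolation to this value from smaller data sets.

A *term* in Boolean variables $\xi_i$ is a product of factors $\xi_i$ or $1-\xi_i$ on distinct variables. The empty term is $1$. A vector *satisfies* a term if the term equals $1$ there.

**Lemma 3.** Let $n>N$, and let $\mathcal Q\subseteq\{0,1\}^{n-1}$ contain fewer than $2^k$ vectors, all vanishing outside a common set of at most $N-1$ coordinates. There is an identity
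$$1=\sum_\alpha w_\alpha\,\alpha(\xi)\qquad\text{whenever }\sum_i\xi_i=N,$$
with $\sum_\alpha|w_\alpha|\le n^k$, in which each term $\alpha$ has at most $k$ factors and is satisfied by no vector of $\mathcal Q$.

**Proof.** Suppose that a term $\alpha$ is satisfied by some vectors of $\mathcal Q$, and let $a$ be their coordinatewise majority, with ties broken arbitrarily. Then $|a|=\sum_ia_i\le N-1$. Put $\lambda_i=\mathbb 1\{\xi_i\ne a_i\}$, so that $\xi_i-a_i=(1-2a_i)\lambda_i$. Whenever $\sum_i\xi_i=N$,
$$\alpha=\sum_i\frac{1-2a_i}{N-|a|}\,\alpha\lambda_i.\tag{7}$$
If $\xi_i$ occurs in $\alpha$, then $\alpha\lambda_i=0$. Otherwise $\alpha\lambda_i$ is a term with one more factor, satisfied by at most half as many vectors of $\mathcal Q$ as $\alpha$.

Start from the empty term, and in each round apply (7) to every term still satisfied by a vector of $\mathcal Q$. After $k$ rounds no such term remains. Each round multiplies the sum of the absolute coefficients by at most $n$. □

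**Theorem 3.** For all $N,Q,\epsilon,\eta$, there is a random instance with fixed weights that is ambiguous for $Q$ runs and satisfies, with an absolute implied constant,
$$M=O\big(\ln^3(2Q)\,\ln^2(2N/\eta)\big).$$

**Proof.** Let $k=\lfloor\log_2Q\rfloor+1$, and take $n=\lceil2N^2/\eta\rceil$ cells of probability $1/n$ each. Append to the feature an independent coordinate $t$, uniform on $[0,1]$. Draw a fair sign $\tau$.

*The polynomials.* For each cell $p$, consider the terms with at most $k$ factors in the variables $\xi_{p'}$, $p'\ne p$. Their number is $D\le(2n)^k$. Let $V\subseteq\mathbb R^D$ be the space of coefficient vectors whose polynomial vanishes whenever $\sum_{p'\ne p}\xi_{p'}=N$, and let $e_0$ be the coefficient vector of the empty term. Set
$$\theta_p=\tau e_0+n^{k+1}Z_p,$$
where the $Z_p$ are independent standard Gaussian vectors on $V$. Then
$$\sum_\alpha\theta_{p,\alpha}\,\alpha(\xi)=\tau\qquad\text{whenever }\sum_{p'\ne p}\xi_{p'}=N.\tag{8}$$

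*The voters.* Let $G=\lceil e(k+1)^2\ln n\rceil+1$. There are sets of cells $W_1,\dots,W_G$ such that, for every $p$ and every set of at most $k$ other cells, some $W_g$ contains $p$ and none of the others. Indeed, include each cell in each set independently with probability $1/(k+1)$. A given set meets a given requirement with probability at least $1/(e(k+1))$. There are at most $n^{k+1}$ requirements, so a union bound applies.

Fix such sets. Assign each term for $p$ to a group $g$ such that $W_g$ contains $p$ and none of the cells occurring in the term. For $p\in W_g$, let $z_g(p)$ be the integer nearest to $G\sum\theta_{p,\alpha}\alpha(\xi)$, the sum running over the terms assigned to $g$. Clip it to $[-2^{B-1},2^{B-1}-1]$, where $B=O(k\ln n)$ is chosen so that $2^{B-1}>G(1+n^{k+2}D)+1$.

Group $g$ consists of the following voters, with weights to be rescaled below:

- $B$ voters of weights $1,2,\dots,2^{B-1}$. They read the cells outside $W_g$ and err on them. At $p\in W_g$, their error indicators are the binary digits of $z_g(p)+2^{B-1}$.
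- A fixed voter of weight $2^{B-1}-1$ that errs exactly on $W_g$.
- A fixed voter of weight $2^{B-1}$ that never errs.

All of them are two-stage voters. The erring weight of the group exceeds half its total weight by $z_g(p)$ if $p\in W_g$, and by zero at the other cells.

Rescale the groups to have total weight $\eta\epsilon$. Divide the remaining weight equally between two fixed voters, one erring when $t<\epsilon$ and the other when $\epsilon\le t<2\epsilon$. Then $M=G(B+2)+2$ has the stated order, and the Gibbs error is within $\eta\epsilon$ of $\epsilon$. The majority is correct when $t\ge2\epsilon$. When $t<2\epsilon$, it errs exactly if $\sum_{g:\,p\in W_g}z_g(p)\ge0$.

*Proof of (a).* The training points occupy $N$ distinct cells except with probability $N^2/(2n)\le\eta/4$. By Markov's inequality, $\|Z_p\|_2^2\le n^2D$ for all $p$ except with probability $1/n\le\eta/2$. When this holds, $\|\theta_p\|_1\le1+n^{k+2}D$ and no clipping occurs.

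On these two events, (8) shows that at every empty cell the sum of the $z_g(p)$ is within $G/2$ of $G\tau$, and so has sign $\tau$. The part of the occupied cells with $t<2\epsilon$ has probability at most $2\epsilon N/n\le\eta\epsilon$. This proves (a).

*Proof of (b).* Condition on $\mathbb T$ and on the internal randomness of the procedure. Whenever it submits a data set, reveal to it, for every $p$ occupied by $\mathbb T$, the coefficients $\theta_{p,\alpha}$ of all terms satisfied by that data set. The procedure only reaches cells occupied by $\mathbb T$, so these coefficients determine all the answers it receives.

First fix the submitted data sets and a cell $p$ occupied by $\mathbb T$. With coordinate $p$ deleted, their occupancy vectors meet the hypotheses of Lemma 3. Hence some $w\in e_0+V$ with $\|w\|_1\le n^k$ vanishes on all revealed coordinates. On these coordinates, $\theta_p$ agrees with
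$$\tau(e_0-w)+n^{k+1}Z_p.$$
Since $e_0-w\in V$ and $\|e_0-w\|_2\le2n^k$, the Kullback–Leibler divergence between the cases $\tau=+1$ and $\tau=-1$ is at most $(4n^k)^2/(2n^{2k+2})=8/n^2$. Over all occupied cells it is at most $8N/n^2$.

The same bound holds for adaptive choices. Reveal the coordinates one at a time. Given the earlier ones, the next coordinate is Gaussian. Its conditional variance, and the difference between its conditional means for $\tau=\pm1$, depend only on the list of indices and not on the revealed values. Along any possible list, the conditional divergences therefore sum to the divergence for that list fixed in advance, which is at most $8N/n^2$. The chain rule gives the same bound for the transcript.

By Pinsker's inequality, the two laws of the transcript are within $2\sqrt N/n\le\eta$ in total variation. This proves (b). □

For fixed $\eta$, any procedure that resolves the ambiguity for all weighted pools of size $M$ thus needs $\max\{N,Q\}\ge\exp(\Omega(M^{1/5}))$. Without retraining, it needs $N\ge\exp(\Omega(\sqrt M))$.

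**Remark 2.** Suppose that a $Q$-run procedure returns an upper bound on $\mathrm{PE}(\widehat y_*)$, valid with confidence $1-\beta$ on every instance. On an ambiguous instance, given $\tau=+1$, this bound is at least $(2-\eta)\epsilon$ with probability at least $1-2\beta-2\eta$. By (b), the same happens with probability at least $1-2\beta-4\eta$ given $\tau=-1$. The procedure must therefore report the factor two of (1) even when the vote is almost perfect. ⋆

## 4. A POOL OF GEM CLASSIFIERS

We use the version of GEM built from balls, with one support point per ball (Carè et al. [2018], Campi and Garatti [2023]). The first centre is a labelled starting point. Around the current centre, GEM draws the largest open ball containing no training point of the opposite label that is still uncovered by earlier balls. The ball takes the label of its centre. The point that stops it is a support point and becomes the next centre. The construction ends with a ball of infinite radius, and a feature receives the label of the first ball containing it.

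Condition 1 holds when ties between distances have probability zero. Indeed, correctly classified new points change no ball. If some new point is misclassified, the first ball to change is stopped by one of the new points.

**Theorem 4.** There is a constant $\kappa>0$ such that, for all sufficiently large $N$, some $M\le3\log_2N$ has the following property. Let $\widehat\epsilon$ be any function of the training labels and of the $M$ ordered lists of indices of support points. There are a distribution on $\mathbb R^N\times\{\pm1\}$ with noiseless labels and $M$ starting points such that the resulting GEM classifiers satisfy Condition 1, while their unweighted vote satisfies
$$\mathbb E\,|\widehat\epsilon-\mathrm{PE}(\widehat y_*)|\ge\frac{\kappa}{(\ln N)^{5/2}}.$$

**Proof.** We describe $M$ scans that compute (2), and then arrange the data so that GEM executes them. Let $L$ be the largest odd integer with $n=2^L\le N/(30\ln^2N)$, and let $M=3L$. Index the cells by $\{0,1\}^L$ and use the pieces (6).

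*The scans.* A scan visits the cells in a fixed order and *probes* some of them, learning $\xi_p$ from each probe. For $1\le\ell\le L$ and $d\in\{0,1\}$, scan $(\ell,d)$ treats the prefixes $w\in\{0,1\}^{\ell-1}$ in turn. It first probes all cells beginning with $(w,d)$. It then visits those beginning with $(w,1-d)$, and probes $p$ exactly when $u_{p,\ell}=+1$. Its *state* is a single sign, the product of the $\sigma_p^{\xi_p}$ over the cells beginning with $(w,d)$ visited so far.

Add $L$ idle scans that probe nothing. Cell $p$ is then probed by $L+\#\{\ell:u_{p,\ell}=+1\}$ scans, which is a majority exactly when $\mathrm{Maj}(u_p)=+1$.

*The geometry.* Introduce the following *sites*:

- the cells, and a terminal site $z_-$, all labelled $-1$;
- a starting site for each scan, and a terminal site $z_+$, all labelled $+1$;
- two control sites $(c,p,\pm1)$, labelled $+1$, for each non-idle scan $c$ and each cell $p$.

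Site $(c,p,s)$ represents scan $c$ being in state $s$ just after finding $p$ occupied.

Give each starting or control site $a$ of scan $c$ a list, as follows. Continue the scan from $a$ as if all later probes found empty cells. Let $p_1,p_2,\dots$ be the cells probed, and let $s_i$ be the state that would result if $p_i$ were the first occupied one. The list of $a$ is
$$(c,p_1,-s_1),\ p_1,\ (c,p_2,-s_2),\ p_2,\ \dots,\ z_-.$$
For a starting site, precede this by all control sites of the other scans.

Define a symmetric rank $r$ on pairs of sites by $r(a,a)=0$,
$$r(p,(c,p,s))=1,\qquad r(z_-,p)=2,\qquad r(z_-,z_+)=3,$$
and $r(a,a')=3+i$ when $a'$ is the $i$th entry in the list of $a$. Give all other pairs a common larger rank. No pair receives two ranks, because the list of a control site involves only later cells and starting sites occur in no list.

For large $H>1$, the matrix $(HI-3r)/2$ is positive definite. It is therefore the Gram matrix of vectors $v_a$ with $\|v_a-v_{a'}\|^2=H+3r(a,a')$ for $a\ne a'$. Realize site $a$ as the segment $\{(v_a,te_a):0\le t\le1\}$, where the $e_a$ are orthonormal. Points of different sites have squared distance
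$$H+3r(a,a')+t^2+t'^2.$$
A growing ball thus covers its own site first. It then reaches the other sites in order of rank, covering each in order of increasing $t'$.

Give each cell probability $1/(2N)$. Divide the rest equally among the $m=4Ln+2$ control and terminal sites, and let $t$ be uniform on each site. The starting points are the points with $t=0$ on the starting sites. Ties have probability zero. For large $N$ we have $m\le N/(4\ln N)$, and the construction fits in $\mathbb R^N$. The event $E$ that all control and terminal sites are occupied has probability at least $1-me^{-N/(2m)}\ge1-1/N$.

*GEM executes the scans.* Assume $E$, and follow GEM from the starting point of scan $c$. Its first ball covers the control sites of all other scans. We show by induction that its positive centres follow the states of the scan.

A positive ball centred in a starting or control site $a$ runs through the list of $a$. It stops at the training point of smallest $t$ in the first occupied $p_i$, or in $z_-$ if there is none. The only negative site outside the list that it can reach is the cell of $a$, which is already covered. The only positive sites outside the list that it can reach are $a$, starting sites, and control sites of earlier cells.

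If it stops in $p_i$, it has covered $(c,p_i,-s_i)$, and no ball has yet touched $(c,p_i,s_i)$. The next ball is negative and covers the rest of $p_i$. Among the sites of rank one from $p_i$, only $(c,p_i,s_i)$ is uncovered, so the ball stops there. This completes the induction step.

Once $z_-$ is reached, a negative ball covers all remaining cells and stops in $z_+$. An infinite positive ball ends the construction.

Hence voter $c$ errs on an empty cell exactly when its scan probes that cell. On an occupied cell that it probes, it errs only below the first training point, and on the other occupied cells it is correct. At most one voter errs on any control site. On each terminal site, all voters err exactly below the first training point.

*The estimate.* Draw $b,\sigma,\mu$ as in Lemma 2. For each $(c,p)$, also toss an independent fair coin to decide which of two named sites plays the role $(c,p,+1)$ and which plays $(c,p,-1)$. The site names and the values of $t$ in the training set are independent of all these choices.

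Let $\mathcal O$ consist of those names and values, the $u_p$ at occupied cells, and the names of the control sites that the scans pass through. The coins make these last choices independent of everything else in $\mathcal O$ and of $(\tau,u)$. By Lemma 2, $\tau$ is fair given $\mathcal O$, and given $(\mathcal O,\tau)$ the vectors $u_p$ at empty cells are uniform with product $\tau$.

On $E$, $\mathcal O$ determines the labels, the support lists, and the error of the vote outside the empty cells. If $n_0$ cells are empty, (3) gives, on $E$,
$$\mathbb E[\mathrm{PE}(\widehat y_*)\mid\mathcal O,\tau]=h(\mathcal O)+\tau\rho\,\frac{n_0}{4N},\qquad|\rho|\ge\frac1{\sqrt{2L}}.$$
Each cell is empty with probability at least $1/2$, so $\mathbb E[n_0\mathbb 1_E]\ge n(1/2-1/N)\ge n/4$. By Jensen's inequality,
$$\mathbb E|\widehat\epsilon-\mathrm{PE}(\widehat y_*)|\ge\frac{n}{16N\sqrt{2L}}.$$
Since $n>N/(120\ln^2N)$ and $L\le\log_2N$, the claimed bound holds on average over the instance, and hence for some instance. □

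## 5. CONCLUSIONS AND FUTURE STUDIES

The support points of a pool can replace a validation set when $M\le0.3\log_2N$. A constant factor more voters can destroy every polynomial rate, even for GEM, and polylogarithmically many weighted voters can conceal whether voting helps at all. A procedure that detects favourable votes in large pools must therefore use more than the self-testing property of the voters.

These are worst-case results. In our instances the vote is close where it matters, so guarantees for votes with a wide margin are not excluded. Theorem 4 uses chosen starting points and high-dimensional features, and does not cover estimators that inspect the features or retrain GEM.

Three questions remain open. The first is the base of the exponential between Proposition 1 and Theorem 1. The second is the smallest ambiguous pool with equal weights, whose size lies between order $\log N$ and the bound of Theorem 2. The third is whether a polylogarithmic pool can remain ambiguous to an estimator that knows the algorithms completely and has unlimited computation.
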